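# Fit the Labels or Compare Them? A Direct Proof of the Classification Guarantee for Autoregressive and Masked Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

The comparison of autoregressive and masked self-supervised learning (SSL) by Zhang et al. (2024) rests on one classification guarantee. It bounds the linear probing error of optimal features by the labeling error $\alpha$ and the fourth powers of the discarded singular values of a co-occurrence matrix. The existing proofs first fit one-hot labels in squared loss and then convert the fit into a classifier. In this paper, we show that no fit is needed. Comparing the predicted labeling directly with the true one gives the guarantee in a single chain of inequalities, in the explicit form $2\sigma_{t+1}^4+8\alpha$ for $t$-dimensional features. Beyond elementary inequalities, the proof assumes only the existence of the singular value decomposition (SVD). We also give short proofs of the accompanying results on a toy model and on content generation, under the conventions of their original proofs.

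## 1. Introduction

Generative SSL trains an encoder to predict a target token from a conditional text. The conditional text is a prefix in autoregressive SSL and a set of unmasked tokens in masked SSL. Zhang et al. (2024) treat both through the joint distribution of text and target. Their main guarantee (their Theorem 4.1) states that a $t$-dimensional minimizer $f^\star$ of the spectral loss has linear probing error

$$
\mathcal E(f^\star)\le c_1\sum_{j=t+1}^{N_D}\sigma_j^4+c_2\alpha. \tag{1}
$$

We know of two routes to (1). The original one introduces a second, symmetric loss, matches the minimizers of the two losses, and imports a guarantee for the symmetric loss from Zhang et al. (2023b). The shorter one uses the Rayleigh quotient argument of HaoChen et al. (2021) to obtain a bound of order $\alpha/(1-\sigma_{t+1}^2)$, and then removes the denominator. Both show that a linear function of the features is close to the one-hot labels.

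Our proof uses only the fact that the predicted class scores at least as high as the true class. The squared distance between the two labelings is exactly twice the error $e$ of the classifier. One application of Cauchy–Schwarz therefore gives an inequality with $e$ on both sides,

$$
e-4\alpha\le\sqrt{2e}\,\sigma_{t+1}^2,
$$

and (1) follows. Table 1 lists the steps that this inequality replaces.

**Table 1.** Ingredients of the three proofs of (1), including those inside cited results.

| Ingredient | Original | Rayleigh quotient | This paper |
|---|---|---|---|
| Description of an optimal factorization | twice | once | once |
| Estimate of label disagreement | yes | yes | yes |
| Second loss and transfer of probes | yes | avoidable | no |
| Laplacian positivity and eigenbasis expansion of the labels | no | yes | no |
| Regression bound for one-hot labels | yes | yes | no |
| Conversion from regression to classification error | yes | yes | no |
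| Removal of a spectral gap denominator | no | yes | no |

The paper makes two contributions.

- We give a direct, self-contained proof of (1) with an explicit classifier. It covers every minimizer, including those with deficient rank or tied singular values.
- We reduce the toy model spectrum of Zhang et al. (2024) to the variance of a sample mean, and show that their generation bound follows from the normalization used in its proof.

## 2. Related Work

**Spectral Analysis of SSL.** HaoChen et al. (2021) introduce the spectral contrastive loss, its matrix form, and the majority vote for classifying whole samples. Zhang et al. (2023a) extend the matrix form to asymmetric pairs, and their Theorem 3.3 gives $\mathcal E\le C\alpha/(1-\sigma_{t+1}^2)$ at the population level. This implies $(1-\sigma_{t+1}^4)\mathcal E\le 2C\alpha$, and hence our bound up to constants. What we claim as new is therefore the proof. Zhai et al. (2025) develop the general view of representations as singular functions of a conditional expectation operator.

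**Guarantees for Generative SSL.** Zhang et al. (2022) pair two texts that share a target and bound the squared error of the mean classifier of Arora et al. (2019). The theorem imported in the original proof of (1) follows their argument, and Zhang et al. (2026) extend their framework. Saunshi et al. (2021) and Wang (2026) give guarantees for softmax token prediction under different assumptions.

**Borrowed Ideas.** We take the pairing through a shared target, and its union bound, from Zhang et al. (2022; 2023a; 2024). Our probe is a variant of the mean classifier. It is built from token embeddings, as are classifiers in Saunshi et al. (2021). Lemma A.1 is a form of the theorem of Eckart and Young (1936), which we prove in full. Comparing an optimizer with the truth is the "basic inequality" device of statistics (van de Geer, 2000), used for community detection by Guédon and Vershynin (2016). Our step is to apply it to the predicted labels of this probe.

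## 3. Mathematical Formulation

### 3.1 Pretraining Objectives

Let $(X,X^+)\sim P_M$ be a conditional text and its target token. Both range over finite sets, and there are $N_D$ tokens. We discard points of probability zero, so the marginals $P_C$ of $X$ and $P_G$ of $X^+$ are positive. The law $P_M$ is arbitrary, which covers both forms of pretraining.

An encoder assigns $f(x)\in\mathbb R^t$ to each conditional text $x$, and each token $z$ has an embedding $W_z\in\mathbb R^t$. With $X^-\sim P_G$ independent of $X$, the spectral loss is

$$
\mathcal L_{SL}(f,W)=-\mathbb E\,f(X)^\top W_{X^+}+\mathbb E\big(f(X)^\top W_{X^-}\big)^2 .
$$

As in Zhang et al. (2024), it is minimized over all $f$ and $W$.

### 3.2 The Objective in Matrix Form

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The normalized co-occurrence matrix is

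$$
\bar A_{x,z}=\frac{P_M(x,z)}{\sqrt{P_C(x)P_G(z)}} .
$$

Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Let $F$ have rows $\sqrt{P_C(x)}f(x)^\top$, let $W'$ have rows $\sqrt{P_G(z)}W_z^\top$, and put $B=2FW'^\top$. The two terms of the loss equal $-\frac12\langle\bar A,B\rangle$ and $\frac14\|B\|^2$, so

$$
4\mathcal L_{SL}(f,W)=\|\bar A-B\|^2-\|\bar A\|^2 . \tag{2}
$$

Every matrix of rank at most $t$ occurs as $B$. If the first term of the loss is given the customary coefficient $2$, the same analysis applies with $B=FW'^\top$.

### 3.3 Downstream Tasks

**Linear Classification.** Conditional texts and tokens have labels $y(\cdot)\in\{1,\dots,r\}$. The labeling error is

$$
\alpha=P\big(y(X)\ne y(X^+)\big).
$$

A linear probe with weights $\mu_1,\dots,\mu_r$ predicts $\hat y(x)\in\arg\max_c f(x)^\top\mu_c$, with ties broken arbitrarily. The error $\mathcal E(f)$ is the least value of $P(\hat y(X)\ne y(X))$ over all probes.

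**Whole Samples.** Let $\bar x$ be the sample from which $(X,X^+)$ is cut. The loss never evaluates $f$ at $\bar x$, so any guarantee for all minimizers must classify $\bar x$ through its conditional texts. The theorem imported by Zhang et al. (2024) uses a majority vote, which returns the most probable value of $\hat y(X)$ given $\bar x$. One can also apply the probe to the pooled feature $f(\bar x):=\mathbb E[f(X)\mid\bar x]$. We treat both rules.

## 4. Guarantees for Autoregressive and Masked SSL

### 4.1 Generalization on Linear Classification

#### 4.1.1 The Main Guarantee

We represent each class by the embeddings of the targets of its texts:

$$
\mu_c=\mathbb E\big[W_{X^+}\,\mathbf 1\{y(X)=c\}\big]. \tag{3}
$$

**Theorem 4.1.** *Let $(f,W)$ be any minimizer of $\mathcal L_{SL}$. The probe (3) satisfies*

$$
P\big(\hat y(X)\ne y(X)\big)\le 2\sigma_{t+1}^4+8\alpha .
$$

*In particular, (1) holds with $c_1=2$ and $c_2=8$.*

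The scores of (3) approximate a poll of the labels of the texts that share a target with $x$. Reaching such a text takes two steps in the co-occurrence graph, so the approximation error is at most $\sigma_{t+1}^2$. Solving for the classification error squares it again, which explains the fourth power. The proof is in Appendix A.1.

The statement in Zhang et al. (2024) calls $\sigma_j^2$ the $j$-th singular value, while their proof uses $\sigma_j$. We follow the proof. This is the stronger reading, because all singular values are at most $1$ (see (7) below).

**Corollary 4.2.** *Let $\beta=P(y(X)\ne y(\bar x))$. On whole samples, the probe of Theorem 4.1 has error at most*

$$
4\sigma_{t+1}^4+16\alpha+2\beta\quad\text{with the majority vote,}
$$
$$
2\sigma_{t+1}^4+8\alpha+4\beta\quad\text{with pooled features.}
$$

If the conditional text carries the label of its sample, then $\beta=0$. If the target does, then $\beta=\alpha$. In either case (1) holds for whole samples.

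Some such link between the labels of samples and of their parts is implicit in the original statement, and it is necessary. For example, take independent fair bits, give all parts the same label, and label whole samples by parity. Then $\alpha=\sigma_2=0$, but the optimal features for $t=1$ are constant and the error on whole samples is $1/2$.

#### 4.1.2 Comparing the Two Spectra

**Toy Model.** A sample of length $s$ has a uniform class $c\in\{1,\dots,r\}$. Its tokens are drawn independently, the $k$-th uniformly from a block of $T$ tokens indexed by $(c,k)$. Autoregressive SSL predicts a uniform position from its prefix. Masked SSL hides a uniform set of $m=s\rho_m$ positions, where $\rho_m$ is the mask ratio, and predicts a uniform one of them.

The original computation treats the blocks as disjoint and counts $s$ autoregressive target positions for each class. We do the same. The latter convention amounts to starting each prefix with a symbol that identifies the class.

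**Theorem 4.3** (Theorem 4.2 of Zhang et al., 2024). *Let $1<m<s$. The singular values $\sigma_j$ for autoregressive SSL and $\sigma_j'$ for masked SSL satisfy*

$$
(\sigma_j,\sigma_j')=
\begin{cases}
(1,1), & j\le r,\\
(1,\sqrt\lambda), & r<j\le rs,\\
(0,0), & j>rs,
\end{cases}
\qquad\text{where }\ \lambda=\frac{s-m}{m(s-1)}<1 .
$$

The number $\lambda$ is the classical variance factor for the mean of $m$ draws without replacement from $s$ values. This makes the block matrix computation unnecessary (Appendix A.3). Without a start symbol, the autoregressive targets are positions $2,\dots,s$, and the same proof gives $r(s-1)$ unit singular values in place of $rs$.

### 4.2 Generalization on Content Generation

The generation bound of Zhang et al. (2024) is proved under conventions that appear in their appendix. The logit vectors $(f(x)^\top W_z)_z$ have unit norm, and the log-likelihood is replaced by

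$$
\ell(x,z,z')=-f(x)^\top W_z+\big(f(x)^\top W_{z'}\big)^2 .
$$

Put $n=s(1-\rho_m)$, with $1\le n<s$. Their argument requires a nonempty prefix that fits inside an unmasked text, so the generation loss is

$$
\mathcal L_{gen}(f)=\frac1n\sum_{k=2}^{n+1}\mathbb E\,\ell(\bar x_{<k},\bar x_k,X^-).
$$

Let $\delta_{mask}$ and $\delta_{ar}$ be the maxima of $\ell$ over each model's pretraining pairs $(x,z)$ and all tokens $z'$. Let $w_k=n^3-(k-1)^3$.

**Theorem 4.4** (the inequalities in Theorem 4.3 of Zhang et al., 2024). *Under these conventions, $\mathcal L_{gen}(f_{ar})\le\delta_{ar}$. For every $\eta\ge0$,*

$$
\mathcal L_{gen}(f_{mask})\le\frac1{2n}\sum_{k=2}^{n+1}\left(\frac{w_k^2}{(k-1)^6}+w_k\|W\|_{\rm op}^2\,\eta\right)+\delta_{mask}+1 .
$$

The original statement takes $\eta$ to be a nonnegative discrepancy between linear attention outputs. Our proof (Appendix A.4) uses no property of the architecture. It shows that, for $n\ge2$, the right side exceeds every possible value of the loss. The theorem thus compares two upper bounds, and we draw no conclusion from it about the order of the actual losses.

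### 4.3 Discussion

The proof of Theorem 4.1 never asks how the labels are distributed over the singular vectors. That question is the core of the Rayleigh quotient argument. It yields the finer bound of order $\alpha/(1-\sigma_{t+1}^2)$, but (1) does not require it.

Token labels enter our proof only in one union bound. If tokens have no natural labels, the same proof gives $2\sigma_{t+1}^4+4\tilde\alpha$, where $\tilde\alpha$ is the probability that two texts drawn independently given a common target have different labels.

## 5. Conclusion

The classification guarantee for generative SSL follows from a standard fact about low-rank residuals, a union bound, and one application of Cauchy–Schwarz to the difference of two labelings. The argument gives an explicit probe and absolute constants, and it applies unchanged to autoregressive and masked pretraining.

## A. Proofs

### A.1 Proof of Theorem 4.1

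Optimality is used only through the following classical fact.

**Lemma A.1.** *At any minimizer, the residual $R=\bar A-B$ satisfies $\|R\bar A^\top\|_{\rm op}=\sigma_{t+1}^2$.*

*Proof.* The gradients of (2) in $F$ and $W'$ vanish, so $RW'=0$ and $F^\top R=0$. Hence $RB^\top=0$ and $B^\top R=0$. The row spaces of $B$ and $R$ are thus orthogonal, as are their column spaces, so their compact SVDs together form a compact SVD of $\bar A$.

At most $t$ of its terms belong to $B$, and $\|R\|^2$ is the sum of the squares of the other singular values. Any choice of at most $t$ terms is an admissible $B$, so minimality leaves $\sigma_{t+1},\sigma_{t+2},\dots$ to $R$. Finally, $R\bar A^\top=RB^\top+RR^\top=RR^\top$. ∎

*Proof of Theorem 4.1.* Write $e=P(\hat y(X)\ne y(X))$, and let $\mathbf 1_c$ be the $c$-th standard row vector of $\mathbb R^r$. Let $Y$ have rows $\sqrt{P_C(x)}\,\mathbf 1_{y(x)}$, and let $D$ have rows $\sqrt{P_C(x)}\,(\mathbf 1_{y(x)}-\mathbf 1_{\hat y(x)})$. Then $\|Y\|=1$ and $\|D\|^2=2e$.

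By (3), the $c$-th column of $W'^\top\bar A^\top Y$ is $\mu_c$. Thus $(B\bar A^\top Y)_{x,c}=2\sqrt{P_C(x)}\,f(x)^\top\mu_c$, which is largest at $c=\hat y(x)$. Therefore

$$
\langle D,B\bar A^\top Y\rangle\le0 . \tag{4}
$$

Given $X^+$, draw a second text $X'\sim P_M(\cdot\mid X^+)$ independently of $X$. The pair $(X',X^+)$ also has law $P_M$, so a union bound gives $\tilde\alpha:=P(y(X)\ne y(X'))\le2\alpha$. Since

$$
\sqrt{P_C(x)P_C(x')}\,(\bar A\bar A^\top)_{x,x'}=\sum_z\frac{P_M(x,z)P_M(x',z)}{P_G(z)}=P(X=x,X'=x'),
$$

we have

$$
\langle D,\bar A\bar A^\top Y\rangle=P\big(\hat y(X)\ne y(X')\big)-P\big(y(X)\ne y(X')\big)\ge(e-\tilde\alpha)-\tilde\alpha . \tag{5}
$$

Now apply, in order, (5), (4), Cauchy–Schwarz with Lemma A.1, and the arithmetic–geometric mean inequality:

$$
e-4\alpha\;\le\;\langle D,\bar A\bar A^\top Y\rangle\;\le\;\langle D,R\bar A^\top Y\rangle\;\le\;\sqrt{2e}\,\sigma_{t+1}^2\;\le\;\frac e2+\sigma_{t+1}^4 . \tag{6}
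$$

Hence $e\le2\sigma_{t+1}^4+8\alpha$. ∎

### A.2 Proof of Corollary 4.2

*Proof.* If the vote is wrong on $\bar x$, then $P(\hat y(X)\ne y(\bar x)\mid\bar x)\ge1/2$. Its error is therefore at most $2P(\hat y(X)\ne y(\bar x))\le2(e+\beta)$.

For pooled features, let $\bar e$ be the error, and redefine the rows of $D$ as

$$
\sqrt{P_C(x)}\;\mathbb E\big[\mathbf 1_{y(\bar x)}-\mathbf 1_{\hat y(\bar x)}\mid X=x\big].
$$

Jensen's inequality gives $\|D\|^2\le2\bar e$. Inequality (4) still holds, because its left side is $2\,\mathbb E\,f(\bar x)^\top(\mu_{y(\bar x)}-\mu_{\hat y(\bar x)})$.

Draw $X'$ from the same conditional law given $X$ as before, but independently of $\bar x$ given $X$. Then $P(y(\bar x)\ne y(X'))\le\beta+2\alpha$, and (5) becomes

$$
\langle D,\bar A\bar A^\top Y\rangle=P\big(\hat y(\bar x)\ne y(X')\big)-P\big(y(\bar x)\ne y(X')\big)\ge\bar e-2\beta-4\alpha .
$$

The chain (6) now gives $\bar e\le2\sigma_{t+1}^4+8\alpha+4\beta$. ∎

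### A.3 Proof of Theorem 4.3

*Proof.* For any $P_M$ and any function $\phi$ on tokens, the vector $v_z=\sqrt{P_G(z)}\,\phi(z)$ satisfies

$$
\|\bar Av\|^2=\mathbb E\big(\mathbb E[\phi(X^+)\mid X]\big)^2\le\mathbb E\,\phi(X^+)^2=\|v\|^2 . \tag{7}
$$

The squared singular values are the eigenvalues of the quadratic form on the left.

In the toy model, $P_G$ is uniform on triples $(c,k,u)$, where $u$ indexes the tokens of a block. Decompose

$$
\phi(c,k,u)=a(c)+b(c,k)+d(c,k,u),\qquad \sum_kb(c,k)=0,\quad\sum_ud(c,k,u)=0 .
$$

The three components range over orthogonal subspaces of dimensions $r$, $r(s-1)$ and $rs(T-1)$. Given $X$ and the target position, $u$ is uniform. So $d$ contributes nothing to $\mathbb E[\phi(X^+)\mid X]$.

In autoregressive SSL, $X$ determines $(c,k)$, and the form equals $\mathbb Ea^2+\mathbb Eb^2$.

In masked SSL, $X$ determines $c$ and the masked set $S$, and the conditional mean is $a(c)+\frac1m\sum_{k\in S}b(c,k)$. Fix $c$ and abbreviate $b_k=b(c,k)$. The second term has mean zero over $S$. Since $\sum_{k\ne l}b_kb_l=-\sum_kb_k^2$, its second moment is

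$$
\frac1{m^2}\left(\frac ms-\frac{m(m-1)}{s(s-1)}\right)\sum_kb_k^2=\lambda\cdot\frac1s\sum_kb_k^2 .
$$

The form therefore equals $\mathbb Ea^2+\lambda\,\mathbb Eb^2$. This gives both spectra, and $\lambda<1$ is equivalent to $m>1$. ∎

### A.4 Proof of Theorem 4.4

*Proof.* Each pair $(\bar x_{<k},\bar x_k)$ is an autoregressive pretraining pair, so $\mathcal L_{gen}(f_{ar})\le\delta_{ar}$.

If $n=1$, the only such pair in $\mathcal L_{gen}$ is also a masked pretraining pair. Then $\mathcal L_{gen}(f_{mask})\le\delta_{mask}$, which suffices because $w_2=0$.

Let $n\ge2$. Unit norm logits give $-1\le\ell\le2$, so $\mathcal L_{gen}(f_{mask})\le2$ and $\delta_{mask}+1\ge0$. Every summand in the claimed bound is nonnegative, and the term $k=2$ alone contributes at least $(n^3-1)^2/(2n)\ge49/4>2$. ∎
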